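# Sharp Margin Tail Bounds for PENEX

Claude

*Autonomous unpublished manuscript*

## Abstract

The penalized exponential loss (PENEX) of Kladny, Schölkopf and Muehlebach is motivated by a bound on the fraction of training points with a small margin. That bound always exceeds one. We replace it by the optimal bound and extend the result, again with the optimal constant, to noisy labels. We then determine how fast the margin tail shrinks under gradient flow. For linearized networks, the fraction of points below $\nu$ times the relevant optimal normalized margin is at most $T^{2\nu-1}$ at rescaled time $T$, up to logarithms and a factor depending on the number of classes. A matching lower bound shows that this exponent, and the threshold $\nu=1/2$, are exact. For arbitrary semialgebraic networks, once the loss is near its infimum, the tail is at most $t^{-\tau+o(1)}$ with $\tau$ in a finite set of rationals. Every rational $\tau\in(0,1]$ is sharp for some model.

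## 1 Introduction

Margin theory explains the success of AdaBoost in two steps (Schapire et al., 1998). Training leaves few points with a small margin, and a classifier with few such points generalizes well. Kladny et al. (2025) carry this reasoning over to neural networks. They introduce PENEX, a multi-class exponential loss $L(f)$ with parameters $\alpha,\rho>0$. Their main result (Thm. 2.1) states that, for $\gamma>0$,

$$\hat{\mathbb P}(m_f\le\gamma)\;\le\;e^{\beta\gamma}\rho^{-\beta}L(f),\qquad \beta:=\frac{\alpha}{1+\alpha},\tag{1}$$

where $m_f$ is the margin and $\hat{\mathbb P}$ is the empirical distribution.

Unlike the loss of AdaBoost, PENEX has a positive infimum. As a result, the right-hand side of (1) is larger than one for every model and data set (Sec. 2). A useful bound has to measure the distance to that infimum. Approaching the infimum, in turn, requires the true logits to settle at a finite level while all other logits diverge. We show that this requirement changes the rate at which margins grow.

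Our contributions are the following:

- We compute the exact least loss compatible with any list of margins. This gives the optimal form of (1) (Thm. 2.1). We also give a sharp version for noisy labels (Prop. 2.1).
- For linearized networks, we bound the tail of the *normalized* margin at finite times, independently of sample size and dimension (Thm. 2.2). We prove that the exponent is optimal at every threshold (Thm. 4.1).
- For semialgebraic networks, with no homogeneity assumption, we prove a polynomial tail bound with a rational exponent (Thm. 2.3). Every rational exponent in $(0,1]$ occurs and is sharp (Prop. 4.1).

**Overview.** Sec. 2 states the upper bounds and Sec. 3 compares them with earlier work. Sec. 4 gives the matching examples. Secs. 5 and 6 discuss limitations and conclude. Proofs are collected in App. A.

## 2 Margin Tails of the Penalized Exponential Loss

Consider training points $(x_i,y_i)_{i=1}^n$, logits $f:\mathcal X\to\mathbb R^K$ with $K\ge2$, and margins $m_f(x,y)=f^{(y)}(x)-\max_{j\ne y}f^{(j)}(x)$. PENEX is

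$$L(f)=A+\rho S,\qquad A=\hat{\mathbb E}\big[e^{-\alpha f^{(y)}(x)}\big],\qquad S=\hat{\mathbb E}\Big[\sum_{j=1}^Ke^{f^{(j)}(x)}\Big].$$

Set $\ell=\log(\alpha/\rho)/(1+\alpha)$ and $L_0=(1+\alpha)(\rho/\alpha)^\beta$. Then $e^{-\alpha\ell}=(1-\beta)L_0$ and $\rho e^\ell=\beta L_0$, so the *excess loss* $\mathcal E:=L/L_0-1$ equals

$$\mathcal E(f)=\hat{\mathbb E}\Big[\psi\big(f^{(y)}(x)-\ell\big)+\beta\sum_{j\ne y}e^{f^{(j)}(x)-\ell}\Big],\qquad \psi(s):=(1-\beta)e^{-\alpha s}+\beta e^s-1.\tag{2}$$

The function $\psi$ is strictly convex, with $\psi(0)=\psi'(0)=0$ and $\psi''(0)=\alpha$. Hence $\mathcal E>0$, and the right-hand side of (1) is

$$e^{\beta\gamma}(1+\alpha)\alpha^{-\beta}(1+\mathcal E)>1.$$

### 2.1 Theoretical Properties

Define the decreasing function $\varphi(\gamma):=(1+e^{-\gamma})^\beta-1$.

**Theorem 2.1 (Exact Margin Tail Bound).** *For every $f$ and every $\gamma\in\mathbb R$,*

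$$\varphi(\gamma)\,\hat{\mathbb P}(m_f\le\gamma)\;\le\;\hat{\mathbb E}[\varphi(m_f)]\;\le\;A^{1-\beta}S^\beta-1\;\le\;\mathcal E(f).\tag{3}$$

*If the inputs are distinct, the infimum of $\mathcal E(f)$ over all $f$ with prescribed margins $m_1,\dots,m_n$ is $\frac1n\sum_i\varphi(m_i)$. In particular, its infimum over all $f$ with at least $k$ margins at most $\gamma$ is $\frac kn\varphi(\gamma)$.*

App. A.1 contains the proof. The last statement says that the loss value implies nothing more about the tail at $\gamma$. For illustration, take $\alpha=0.1$, $\gamma=1$ and a loss $0.1\%$ above $L_0$. Then (1) gives $1.49$ and (3) gives $0.035$.

Let $\mathfrak R$ be the Rademacher complexity of $\{x\mapsto f^{(j)}(x):f\in\mathcal F,\ j\le K\}$. For fixed $\gamma>0$, Mohri et al. (2018, Thm. 9.2) show that, with probability at least $1-\delta$ over an i.i.d. sample, every $f\in\mathcal F$ has misclassification risk $\mathcal R(f)\le\hat{\mathbb P}(m_f\le\gamma)+4K\mathfrak R/\gamma+\sqrt{\log(1/\delta)/(2n)}$. Inserting (3) gives a bound whose first term can tend to zero.

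**Corollary 2.1 (Generalization Bound).** *For fixed $\gamma>0$, with probability at least $1-\delta$, every $f\in\mathcal F$ satisfies*

$$\mathcal R(f)\le\frac{A^{1-\beta}S^\beta-1}{\varphi(\gamma)}+\frac{4K}{\gamma}\mathfrak R+\sqrt{\frac{\log(1/\delta)}{2n}}.$$

With noisy labels, even the best model has a positive excess loss, and this part should not be charged to $f$. Let $\mathbb P$ be any distribution, with class probabilities $\eta_j(x)$. Define $\mathcal E_{\mathbb P}$ by (2) with expectation under $\mathbb P$. Its minimizer in the extended reals is $f_*^{(j)}=\ell+(1-\beta)\log\eta_j$ (Kladny et al., 2025, proof of Prop. 2.1).

**Proposition 2.1 (Margin Tail Under Label Noise).** *For all $0\le\gamma<\Gamma\le\infty$,*

$$\mathbb P(m_f\le\gamma)\le\mathbb P(m_{f_*}<\Gamma)+\frac{\mathcal E_{\mathbb P}(f)-\mathcal E_{\mathbb P}(f_*)}{\varphi(\gamma,\Gamma)},$$

*where*

$$\varphi(\gamma,\Gamma):=\big(1+e^{-(1+\alpha)\Gamma}\big)^\beta\Big[\big(1+e^{\alpha\gamma-(1+\alpha)\Gamma}\big)^{1-\beta}(1+e^{-\gamma})^\beta-1-e^{-\Gamma}\Big]>0.$$

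*For no pair $(\gamma,\Gamma)$ can this constant be increased.*

See App. A.2 for the proof. The constant does not depend on $K$, and $\varphi(\gamma,\infty)=\varphi(\gamma)$.

### 2.2 Margin Tails During Training

Let $f_\theta$ have parameters $\theta\in\mathbb R^D$, and fix $\rho$. A *gradient flow* is a locally absolutely continuous curve $(\theta_t)_{t\ge0}$ with $\dot\theta_t\in-\partial\mathcal E(\theta_t)$ for almost every $t$, where $\partial$ is the Clarke subdifferential. It is the flow of $L$ up to a constant change of time. We write $m_t$ for the margin of $f_{\theta_t}$.

We begin with linearized networks,

$$f_\theta^{(j)}(x)=\ell+\langle\theta,\phi_j(x)\rangle,\qquad\theta_0=0,\tag{4}$$

with arbitrary features $\phi_j$. The *anchored margin* $\gamma_*$ is the largest number for which some $u$ with $\|u\|\le1$ satisfies

$$\langle u,\phi_{y_i}(x_i)\rangle=0,\qquad\langle u,\phi_j(x_i)\rangle\le-\gamma_*\qquad\text{for all }i\text{ and }j\ne y_i.$$

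This is the natural notion of separability for PENEX, since $\gamma_*>0$ if and only if $\inf_\theta\mathcal E=0$ (App. A.3).

**Theorem 2.2 (Normalized Margin Tail).** *Assume (4) and $\gamma_*>0$. If $T:=\beta\gamma_*^2t\ge1$, then for every $\nu\in[0,1/2]$,*

$$\hat{\mathbb P}\big(m_t\le\nu\gamma_*\|\theta_t\|\big)\;\le\;\frac32(K-1)^{2\nu}\,\frac{2+\log^2((K-1)T)}{T^{1-2\nu}}.$$

The proof is in App. A.3. Informally, almost all points reach almost half of the anchored margin, however poorly the features are conditioned. Thm. 4.1 shows that one half is the true limit.

We now turn to nonlinear models. Call a network *semialgebraic* if every map $\theta\mapsto f_\theta^{(j)}(x_i)$ is locally Lipschitz and semialgebraic. This covers any depth and any combination of dense or convolutional layers, biases, ReLU, max-pooling, skip connections, and layer normalization with a positive stabilizing constant.

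**Theorem 2.3 (Margin Tail of Semialgebraic Networks).** *Fix a semialgebraic network, a training set and $\alpha,\rho>0$. There are $\varepsilon_0>0$ and a finite set $\mathcal T\subset\mathbb Q\cap(0,1]$ with the following property. For every gradient flow that reaches $\mathcal E<\varepsilon_0$, there is $\tau\in\mathcal T$ such that, as $t\to\infty$,*

$$\|\theta_t\|=t^{(1-\tau)/2+o(1)},\qquad\hat{\mathbb P}(m_t\le\gamma)\le\frac{t^{-\tau+o(1)}}{\varphi(\gamma)}\quad\text{uniformly in }\gamma\in\mathbb R.$$

*In particular, all training margins are at least $(\tau-o(1))\log t$.*

App. A.5 gives the proof. One exponent governs both the tail and the weights: the faster the weights grow, the slower the guaranteed decay.

## 3 Related Work

The closest result is (1). We know of no later improvement of it. We discuss the neighboring results and the sources of our techniques below.

**Margins and Surrogate Losses.** The first step of (3) is Markov's inequality, as in Schapire et al. (1998). The second compares PENEX with a negative power of the softmax probability of the true class. This is a member of the loss families of Sypherd et al. (2022) and Mao et al. (2023). Prop. 2.1 uses the conditional-risk method of Zhang (2004) and Bartlett et al. (2006), applied to margin tails in place of the misclassification risk.

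**Normalized Margins of Linear Models.** The tail bound of Schapire et al. (1998) guarantees AdaBoost about half of the optimal margin; see also Rätsch and Warmuth (2005). Shamir (2021) obtains tail bounds with the same factor for gradient methods on decreasing convex losses. Thm. 2.2 combines (3) with the comparator argument used there and by Ji and Telgarsky (2019). For the ordinary exponential loss, the factor one half can be removed (Ji and Telgarsky, 2021). Our lower bound shows that for PENEX it cannot. The construction makes a single gradient flow perform successive projections, a mechanism studied in continual learning by Evron et al. (2023).

**Gradient Flow in Deep Networks.** Lyu and Li (2020), Ji and Telgarsky (2020) and Cai et al. (2025) treat homogeneous or near-homogeneous networks, with losses that decrease in the margin. The loss then decays as $t^{-1}$ up to logarithms. PENEX is outside their assumptions, and Prop. 4.1 shows that this rate fails for it. Do et al. (2026) prove directional convergence for differentiable definable potentials, whereas our concern is the rate of the margin tail. From Kurdyka et al. (2000) we borrow the idea of characteristic exponents, which form a finite set because that set is semialgebraic and consists of rationals. Grandjean (2007) adapted their method to unbounded trajectories. PENEX is not semialgebraic, so we apply the idea to a relaxation in which the loss and its logarithm are independent variables.

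## 4 Worst-Case Examples

We ask two questions: **1)** Can the exponent $1-2\nu$ of Thm. 2.2 be improved? **2)** Are the exponents $\tau<1$ of Thm. 2.3 avoidable? Both answers are negative, for all $\alpha,\rho>0$.

**Theorem 4.1 (One Half Is Optimal).** *Fix $\nu>0$ and $\epsilon\in(0,1)$. There is $\gamma_*>0$ such that, for every sufficiently large $T$, some problem of the form (4), with $K=2$, features of norm at most one and anchored margin $\gamma_*$, satisfies at time $t=T/(\beta\gamma_*^2)$*

$$\hat{\mathbb P}\big(m_t\le\nu\gamma_*\|\theta_t\|\big)\;\ge\;\begin{cases}T^{2\nu-1-\epsilon},&\nu\le1/2,\\[2pt]1-\epsilon,&\nu>1/2.\end{cases}$$

App. A.4 contains the construction. The constraints on the true logits take effect one after another. They push the parameters along a semicircle centered at the optimal solution, which nearly doubles their norm. Together with Thm. 2.2, this shows that the worst-case binary tail is $T^{-\max\{1-2\nu,0\}+o(1)}$ for every $\nu>0$.

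**Proposition 4.1 (Every Rational Exponent Occurs).** *Let $j,k$ be positive integers. Take $K=2$, one training point with label $1$, and*

$$f^{(1)}=\ell+\theta_1^j,\qquad f^{(2)}=\ell-\theta_1^k\theta_2.$$

*Every gradient flow started at positive parameters with sufficiently small excess loss has exponent $\tau=j/(j+k)$ and margin $m_t=(\tau+o(1))\log t$.*

The proof is in App. A.6. The value $\tau=1$ is attained by $f^{(1)}=\ell$, $f^{(2)}=\ell-\theta$, for which $m_t=\log(e^{\theta_0}+\beta t)$. The choice $j=k+1$ and $\rho=\alpha$ gives a homogeneous model with $\tau<1$.

## 5 Discussion & Limitations

**The Price of Anchoring.** Both examples in Sec. 4 exploit the term $\psi$ in (2), which holds the true logits at $\ell$. They are worst cases, and we do not claim that they describe typical training. The data set in Thm. 4.1 depends on $T$, so that theorem concerns uniform guarantees and not the limit on a fixed data set.

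**Optimization.** Thm. 2.1 applies to any model, however it was trained. The results on training concern gradient flow with fixed $\rho$. They do not cover Adam or an adaptive $\rho$.

**Explicit Constants.** The threshold $\varepsilon_0$ and the $o(1)$ terms of Thm. 2.3 are not explicit. Some small-loss assumption is necessary, since a network can have stationary points at a positive excess loss.

**Capacity.** Cor. 2.1 leaves the capacity term unchanged. Inequality (3) can equally be inserted into sharper margin-based generalization bounds, such as that of Larsen and Schalburg (2025) for halfspaces.

## 6 Conclusion

The margin tail of PENEX is controlled by the relative distance of the loss from its infimum, and (3) gives the exact relation. Under gradient flow, linearized networks guarantee half of the anchored margin, with the exact worst-case exponent $1-2\nu$. Semialgebraic networks that come close to the infimum have polynomially decaying tails, and any rational exponent in $(0,1]$ can occur.

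# Appendix

## A Proofs

### A.1 Proof for Thm. 2.1

The first inequality in (3) holds because $\varphi$ is positive and decreasing. Since $\alpha(1-\beta)=\beta$, at every point

$$1+\varphi(m_f)\le\Big(\sum_je^{f^{(j)}-f^{(y)}}\Big)^\beta=\big(e^{-\alpha f^{(y)}}\big)^{1-\beta}\Big(\sum_je^{f^{(j)}}\Big)^\beta.$$

Hölder's inequality gives the second inequality. The third is the weighted AM–GM inequality:

$$1+\mathcal E=(1-\beta)e^{\alpha\ell}A+\beta e^{-\ell}S\ge A^{1-\beta}S^\beta.$$

For optimality, define $s_i$ by $e^{-(1+\alpha)s_i}=1+e^{-m_i}$. At $x_i$, set the true logit to $\ell+s_i$ and one false logit to $\ell+s_i-m_i$, and send any remaining logits to $-\infty$. The contribution of this point to (2) tends to

$$(1-\beta)e^{-\alpha s_i}+\beta e^{s_i}(1+e^{-m_i})-1=\varphi(m_i).$$

For the last statement, set $k$ margins to $\gamma$ and let the others tend to $\infty$. ∎

### A.2 Proof for Prop. 2.1

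Fix $x$ and put $s_j=f^{(j)}(x)-\ell$. Conditionally on $x$, the quantity $1+\mathcal E_{\mathbb P}$ is

$$\sum_j\big[(1-\beta)\eta_je^{-\alpha s_j}+\beta e^{s_j}\big].$$

By AM–GM, summand $j$ is at least $\eta_j^{1-\beta}$, its value at $f_*$. Let $\Delta(x)$ be the sum of these gaps.

Since $\Gamma>0$, at most one label $y$ with $\eta_y>0$ has $m_{f_*}(x,y)\ge\Gamma$. It suffices to show that $\Delta(x)\ge\eta_y\varphi(\gamma,\Gamma)$ whenever this label has $m_f(x,y)\le\gamma$.

Put $c=e^{-\gamma}$ and choose $j\ne y$ with $\xi:=e^{s_j-s_y}\ge c$. Set $b=(\eta_j/\eta_y)^{1-\beta}$, so that $b\le e^{-\Gamma}<c\le1$. Keep only summands $y$ and $j$, and apply AM–GM to their sum:

$$\Delta(x)\ge\eta_y^{1-\beta}G(b,\xi),\qquad G(b,\xi):=(1+b^{1+\alpha}\xi^{-\alpha})^{1-\beta}(1+\xi)^\beta-1-b.$$

The derivative $\partial_\xi G$ has the sign of $1-(b/\xi)^{1+\alpha}$, and $G(b,\xi)\to0$ as $\xi\downarrow b$. Thus $G(b,\xi)\ge G(b,c)>0$. Also $\eta_y(1+b^{1+\alpha})=\eta_y+\eta_j\le1$. Hence

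$$\Delta(x)\ge\eta_y(1+b^{1+\alpha})^\beta G(b,c).$$

It remains to show that $(1+b^{1+\alpha})^\beta G(b,c)$ is nonincreasing in $b\in[0,c)$, since its value at $b=e^{-\Gamma}$ is $\varphi(\gamma,\Gamma)$.

The function $G(\cdot,c)$ is a multiple of the norm $\|(1,bc^{-\beta})\|_{1+\alpha}$ minus an affine function. It is therefore convex, and it vanishes at $c$. So its logarithmic derivative is at most $-1/(c-b)\le-1/(1-b)$. The logarithmic derivative of the other factor is at most $\alpha b^\alpha$. This is at most $1/(1-b)$, because $\alpha b^\alpha(1-b)\le\alpha b^\alpha\log(1/b)\le1/e$. The inequality follows.

For equality, take a single input, $K=2$ and $\eta_2/\eta_1=e^{-(1+\alpha)\Gamma}$. Let $f^{(1)}-f^{(2)}=\gamma$, with the common shift that makes AM–GM tight. Then $\mathbb P(m_f\le\gamma)=1$, $\mathbb P(m_{f_*}<\Gamma)=\eta_2$ and $\Delta=\eta_1\varphi(\gamma,\Gamma)$. ∎

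### A.3 Proof for Thm. 2.2

Let $u$ attain $\gamma_*>0$. For $s\ge0$, the vector $U=su/\gamma_*$ has $\mathcal E(U)\le\beta(K-1)e^{-s}$ by (2). In particular, $\inf\mathcal E=0$.

Conversely, suppose that $\mathcal E\to0$ along a sequence of parameters. The true logits tend to $\ell$, so projecting orthogonally to all $\phi_{y_i}(x_i)$ changes the parameters by $o(1)$. The false logits still tend to $-\infty$, and hence $\gamma_*>0$.

Now take $s=\log((K-1)T)$. By convexity, $\frac{d}{dt}\frac12\|\theta_t-U\|^2\le\mathcal E(U)-\mathcal E(\theta_t)$. The loss is nonincreasing, so integration gives, for all $t'\le t$,

$$\|\theta_{t'}-U\|^2+2t'\mathcal E(\theta_{t'})\le\|U\|^2+2t\,\mathcal E(U)\le\frac{s^2+2}{\gamma_*^2}.\tag{5}$$

Thus $\gamma_*\|\theta_t\|\le2s+\sqrt2$ and $\mathcal E(\theta_t)\le\beta(s^2+2)/(2T)$. For $\gamma\ge0$, we have $\varphi(\gamma)\ge\beta\log(1+e^{-\gamma})\ge\beta e^{-\gamma}\log2$. By (3), the tail is at most

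$$\frac{s^2+2}{2T\log2}\,e^{\nu(2s+\sqrt2)}.$$

Finally, $e^{\sqrt2/2}/(2\log2)<3/2$. ∎

### A.4 Proof for Thm. 4.1

Multiplying all features by a constant leaves $T$, the margins and $\gamma_*\|\theta_t\|$ unchanged at corresponding times. So it suffices to use features that are bounded independently of $T$.

**Geometry.** Fix $k\ge3$, let $\vartheta_j=j\pi/k$, and define

$$c_j=(1,\cot\vartheta_j)\quad(1\le j<k),\qquad P_j=(1,0)+\cos^j(\pi/k)\,(-\cos\vartheta_j,\sin\vartheta_j)\quad(0\le j<k).$$

Then $P_0=0$, $\|P_{k-1}\|\ge1+\cos^k(\pi/k)$ and $\langle c_{j-1},c_j\rangle>0$. Moreover,

$$\langle c_i,P_j\rangle-1=\cos^j(\pi/k)\,\frac{\sin(\vartheta_j-\vartheta_i)}{\sin\vartheta_i},\tag{6}$$

which is zero for $i=j$ and positive for $i<j$. The point $P_j$ is the orthogonal projection of $P_{j-1}$ onto the line $\langle c_j,\cdot\rangle=1$. Hence $P_j=P_{j-1}+b_jc_j$ with $b_j>0$.

**Data.** Fix a large $M$ and put $\gamma_*=(1+M^{-2})^{-1/2}$. With $s=\log T$, define

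$$t_0=0,\qquad t_j=s^{-2(k-1-j)}\frac{T}{\beta\gamma_*^2},\qquad\sigma_j=\frac{s}{\sqrt{t_j}}\qquad(1\le j<k).$$

The parameters are $\theta=(w,z_1,\dots,z_{k-1},h)$ with $w\in\mathbb R^2$. The training points are as follows.

| Type | Fraction | True logit | False logit |
|---|---|---|---|
| $j=1,\dots,k-1$ | $\omega=(1-\mu)/(k-1)$ | $\ell+\sigma_jz_j$ | $\ell-\langle c_j,w\rangle-Mz_j$ |
| probe | $\mu$ | $\ell$ | $\ell-Mh$ |

If $\nu\le1/2$, take a rational $\mu\in[T^{2\nu-1-\epsilon},2T^{2\nu-1-\epsilon}]$. Otherwise fix a rational $\mu\in[1-\epsilon,1)$. In both cases $\omega$ is bounded below for large $T$.

The anchoring constraints force $z=0$, and $c_1+c_{k-1}=(2,0)$. So the optimal direction is proportional to $((1,0),0,1/M)$, and the anchored margin is $\gamma_*$.

**Dynamics.** Let $I_j(0)=0$ and $\dot I_j=\beta\omega\exp(-\langle c_j,w\rangle-Mz_j)$. The flow satisfies

$$w=\sum_jI_jc_j,\qquad\dot z_j=M\dot I_j-\omega\sigma_j\psi'(\sigma_jz_j),\qquad Mh=\log(1+\beta\mu M^2t).$$

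Since $\dot z_j>0$ at $z_j=0$, we have $z_j\ge0$.

Below, implied constants do not depend on $M$ or $T$, and $T$ is large given $M$. In particular, $\log t_j=s+O(s/M)$. By (5), $\|\theta_t\|=O(s)$ and $t\mathcal E(\theta_t)=O(s^2)$ on $[0,t_{k-1}]$. Thus $\sigma_jz_j=o(1)$ there.

For $i>j$ we have $t_j\sigma_i^2\le1$. Integrating the equation for $z_i$ gives $MI_i(t_j)=O(s)+O(t_j\sigma_i^2s)$, so

$$I_i(t_j)=O(s/M)\qquad(i>j).\tag{7}$$

At time $t_j$, both loss terms of type $j$ are $O(s^2/t_j)=O(\sigma_j^2)$. The first gives $z_j(t_j)=O(1)$. The second then gives

$$\langle c_j,w(t_j)\rangle\ge s-O(s/M).\tag{8}$$

**Induction.** We claim that $w(t_j)=sP_j+O(s/M)$. This holds for $j=0$. Assume it for $j-1$, and put $J_i(t)=I_i(t)-I_i(t_{j-1})\ge0$ on $[t_{j-1},t_j]$. Terms with index $j-1$ are absent when $j=1$.

By (6), there is $\delta>0$, depending only on $k$, such that $\langle c_i,\cdot\rangle\ge1+\delta$ for all $i\le j-2$ on the $\delta$-neighborhood of the segment $[P_{j-1},P_j]$. For large $M$, the curve $w/s$ starts in this neighborhood. Until it leaves, $J_i\le t_je^{-(1+\delta)s}=o(1)$ for $i\le j-2$. Together with (7),

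$$w=sP_{j-1}+J_{j-1}c_{j-1}+J_jc_j+O(s/M).$$

For $i\in\{j-1,j\}$, the facts $z_i\ge0$ and $\langle c_{j-1},c_j\rangle>0$ imply

$$\dot J_i\le\exp\big(-s\langle c_i,P_{j-1}\rangle-\|c_i\|^2J_i+O(s/M)\big).$$

Multiply by $\exp(\|c_i\|^2J_i)$ and integrate. Since $\langle c_i,P_{j-1}\rangle\le1$ for these two indices,

$$\|c_i\|^2J_i\le s\big(1-\langle c_i,P_{j-1}\rangle\big)+O(s/M).$$

That is, $J_{j-1}=O(s/M)$ and $0\le J_j\le b_js+O(s/M)$. So $w/s$ stays within $O(1/M)$ of the segment, and for large $M$ it never leaves the neighborhood. Now (8) forces $J_j(t_j)\ge b_js-O(s/M)$, which proves the claim.

**Conclusion.** Given $\kappa>0$, choose $k$ and then $M$ so large that $\gamma_*\|\theta_t\|\ge(2-\kappa)s$ at $t=t_{k-1}$. The probe points have margin $Mh$. This is at most $(\max\{2\nu-\epsilon,0\}+o(1))s$ if $\nu\le1/2$, and at most $(1+o(1))s$ if $\nu>1/2$. For small $\kappa$, it is below $\nu(2-\kappa)s$ in both cases. Hence the tail is at least $\mu$. ∎

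### A.5 Proof for Thm. 2.3

We use four standard facts. For the first three, see Bochnak et al. (1998) and van den Dries and Miller (1996).

**(F1)** Sets defined from semialgebraic sets by first-order formulas are semialgebraic. This includes the graph of the Clarke subdifferential of a locally Lipschitz semialgebraic function. A semialgebraic subset of $\mathbb R$ is a finite union of points and intervals.

**(F2)** If finitely many semialgebraic functions have limits in $[-\infty,\infty]$ along a sequence in a semialgebraic set, they have the same limits along some semialgebraic curve in that set. This is the curve selection lemma, applied to their joint graph after mapping each coordinate by $x\mapsto x/(1+|x|)$.

**(F3)** Write $\mathsf D=r\,d/dr$. A semialgebraic function $h(r)$ is $C^1$ for large $r$. Either it eventually vanishes, or $h\sim br^d$ and $\mathsf Dh/h\to d$, with $b\ne0$ and $d\in\mathbb Q$. Consequently:

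- $\mathsf Dh=O(|h|)$, and $\mathsf Dh\to0$ if $h$ is bounded;
- $\mathsf Dh\to\infty$ if $h\to\infty$;
- $-\mathsf Dh\ge ch$ eventually, for some $c>0$, if $0\le h\to0$.

**(F4)** If $h$ is locally Lipschitz and semialgebraic and $\theta(t)$ is locally absolutely continuous, then for almost every $t$, $\frac d{dt}h(\theta)=\langle\xi,\dot\theta\rangle$ for all $\xi\in\partial h(\theta)$ (Davis et al., 2020, Thm. 5.8). For a $C^1$ function $\Phi$, one has $\partial[\Phi(h_1,\dots,h_N)]\subset\sum_i(\partial_i\Phi)\,\partial h_i$ (Clarke, 1983, Thm. 2.3.9).

**A semialgebraic relaxation.** Put $a_i=\sqrt{\alpha/n}\,(f_\theta^{(y_i)}(x_i)-\ell)$ and $q=\|a\|^2/2$. List the functions $\ell-f_\theta^{(j)}(x_i)$, $j\ne y_i$, as $g_1,\dots,g_N$. Write $E=\mathcal E(\theta)$ and $F=\log(1/E)$. By (2) and (F4), each element of $-\partial\mathcal E/E$ has the form

$$w=\sum_jp_j\xi_j-\sum_i\lambda_i\zeta_i,\qquad\xi_j\in\partial g_j(\theta),\quad\zeta_i\in\partial a_i(\theta),\tag{9}$$

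where

$$p_j=\frac\beta ne^{F-g_j},\qquad\lambda_i=\frac{\psi'(\sqrt{n/\alpha}\,a_i)}{\sqrt{\alpha n}\,E}.$$

As $E\to0$, we have $a\to0$. Taylor expansion gives $1=\sum_jp_j+(1+o(1))q/E$ and $E\lambda=a+O(q)$. So there is a constant $C$ such that, whenever $E$ is small enough,

$$\begin{gathered}\theta\ne0,\qquad F\ge1,\qquad0<E\le1/F,\qquad\|\lambda-a/E\|\le C,\\ p_j\ge0,\qquad g_j\ge F-C,\qquad p_j(g_j-F)^2\le C,\qquad\tfrac34\le\sum_jp_j+q/E\le2.\end{gathered}\tag{10}$$

Let $Z$ be the set of all tuples $(\theta,E,F,p,\lambda,\xi,\zeta,w)$ satisfying (9) and (10), with $E,F,p,\lambda$ now free variables. This set is semialgebraic. We call the tuples that arise from the loss *genuine*.

On $Z$, set $r=\|\theta\|$, $u=\theta/r$ and $v=rw$. Since $g_1$ is continuous and $g_1\ge F-C$, the condition $F\to\infty$ forces $r\to\infty$.

**Lemma A.1.**

1. *There is $c_0>0$ such that $\|v\|\ge c_0$ on $Z$ whenever $F$ is large.*
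2. *For each $R$, tuples in $Z$ with $\|v\|\le R$ and $F$ large enough satisfy $q\ge E/2$.*
3. *There is a finite set $\mathcal D\subset\mathbb Q$ with the following property. Along any sequence of genuine tuples with $F\to\infty$, on which $\|v\|$ and $F/\log r$ are bounded, all limit points of $F/\log r$ lie in $\mathcal D$.*

*Proof.* Take a semialgebraic curve in $Z$ with $r\to\infty$ and $v$ bounded, and parametrize it by $r$. By (9) and (F4),

$$\langle v,u+\mathsf Du\rangle=\langle w,\mathsf D\theta\rangle=\sum_jp_j\mathsf Dg_j-\langle\lambda,\mathsf Da\rangle.$$

This holds for almost every $r$. Both sides are semialgebraic, so it holds for all large $r$. The vectors $u$ and $a$ are bounded, so $\mathsf Du,\mathsf Da\to0$. By (10),

$$\langle v,u\rangle=\sum_jp_j\mathsf Dg_j-\frac{\mathsf Dq}{E}+o(1).\tag{11}$$

Suppose first that $F\to\infty$ on the curve. Then $g_j\to\infty$ and $q\to0$, so $\mathsf Dg_j\to\infty$ and $-\mathsf Dq\ge cq$. The left side of (11) is bounded, and hence $\sum_jp_j\to0$. It follows that $\liminf q/E\ge3/4$ and $\liminf\langle v,u\rangle>0$. By (F2), a failure of part 1 or part 2 would give a curve contradicting one of these conclusions.

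For part 3, put

$$Z_{\Lambda,R}=Z\cap\{F=\Lambda,\ \|v\|\le R,\ q\ge E/2\},$$

and consider a semialgebraic curve in this set with $r\to\infty$. Here $p_j\mathsf Dg_j\to0$. Indeed, if $g_j$ is bounded, then $\mathsf Dg_j\to0$. Otherwise $\mathsf Dg_j=O(g_j)$ and $p_j=O(g_j^{-2})$. Write $q\sim br^{-d}$ with $d\in\mathbb Q$. Since $q/E\in[1/2,2]$, equation (11) gives

$$\chi:=\langle v,u\rangle E/q\to d,\qquad E\asymp r^{-d}.\tag{12}$$

Let $\mathcal D$ be the set of all limits of $\chi$ along sequences with $r\to\infty$ that lie in a single set $Z_{\Lambda,R}$, for some $\Lambda$ and $R$. By (F1), $\mathcal D$ is semialgebraic. By (F2) and (12), it consists of rationals. Therefore it is finite.

Fix $R$ and a rational $\epsilon>0$. Call a tuple *bad* if no $d\in\mathcal D$ satisfies $r^{-d-\epsilon}\le E\le r^{-d+\epsilon}$. For each $\Lambda$, the bad tuples in $Z_{\Lambda,R}$ have bounded $r$, by (F2) and (12). The supremum of these radii, taken to be zero if there are none, is a semialgebraic function of $\Lambda$. By (F3), it is at most $\Lambda^B$ for some $B$ and all large $\Lambda$.

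Now take a sequence as in part 3, with $\|v\|\le R$. By part 2, its tuples eventually lie in $Z_{F,R}$. Since $F=O(\log r)$, they eventually have $r>F^B$, so they are not bad. As $F=\log(1/E)$ and $\epsilon$ is arbitrary, part 3 follows. ∎

**The flow.** Choose $\varepsilon_0$ so small that $\mathcal E<\varepsilon_0$ implies (10), part 1 of the lemma, and $r\ge2$. Along the flow, $\dot\theta=Ew$ with $w$ as in (9), and (F4) gives $\dot E=-\|\dot\theta\|^2$. So the flow stays in $\{\mathcal E<\varepsilon_0\}$ after entering it. There, almost everywhere,

$$\dot F=\|v\|\frac{\|\dot\theta\|}{r}\ge\|v\|\,\Big|\frac d{dt}\log r\Big|,\qquad\frac d{dt}e^F=\frac{\|v\|^2}{r^2}\ge\frac{c_0^2}{r^2}.\tag{13}$$

The first relation gives $\log r\le F/c_0+O(1)$. If $F$ were bounded, $r$ would be bounded too, contradicting the second relation. Thus $F\to\infty$, $r\to\infty$ and $\liminf F/\log r\ge c_0$.

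Let $b>0$ with $b\notin\mathcal D$. By part 3, there is $\delta>0$ such that $\|v\|>2b$ at almost all late times with $|F/\log r-b|\le\delta$. At these times, (13) gives

$$\frac d{dt}(F-b\log r)\ge\frac{\dot F}{2}>0.$$

So $F/\log r$ cannot cross $b$ downward at late times. Nor can it converge to $b$, since $F-b\log r$ would then be both $o(F)$ and at least $F/2-O(1)$. Since $\mathcal D$ is finite, we conclude that

$$F/\log r\to d\in\big(\mathcal D\cap(0,\infty)\big)\cup\{\infty\}.\tag{14}$$

Set $\tau=(1+2/d)^{-1}$, and let $\mathcal T$ be the finite set of possible values.

For each $\epsilon>0$, we eventually have $r^2\le e^{(2/d+\epsilon)F}$. By (13), $\frac d{dt}e^{(1+2/d+\epsilon)F}\ge c_0^2$ from then on. Hence $E\le t^{-\tau+o(1)}$, and (3) gives the tail bound. The bound on all margins follows from $\varphi(m_t(x_i,y_i))\le nE$ and $\varphi(\gamma)\sim\beta e^{-\gamma}$.

By Cauchy–Schwarz, $\int_t^{2t}\|\dot\theta\|\le\sqrt{t\,\mathcal E(\theta_t)}$. Summing over dyadic intervals gives $r\le t^{(1-\tau)/2+o(1)}$. For $d=\infty$, this completes the proof, since $r\ge2$. For $d<\infty$, the matching lower bound follows from $\log r\sim F/d$, $F\ge(\tau-o(1))\log t$ and $\tau/d=(1-\tau)/2$. In that case we also obtain

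$$F\sim d\log r\sim\tau\log t.\tag{15}$$

This proves the theorem. ∎

### A.6 Proof for Prop. 4.1

Keep the notation of App. A.5 and put $g=\theta_1^k\theta_2$, so that $E=\psi(\theta_1^j)+\beta e^{-g}$. Start with $E<\min\{\varepsilon_0,\beta\}$. Then $g>0$ at all times, so both parameters stay positive. Since $E\to0$, we have $\theta_1\to0$, $g\to\infty$ and $r\sim\theta_2$. The flow equations give

$$\theta_1^2\,\frac{\dot g}{g}=-jk\,\theta_1^j\psi'(\theta_1^j)+\beta\Big(k^2+\frac{\theta_1^2}{\theta_2^2}\Big)ge^{-g}.$$

At late times with $g\ge F+2\log F$, we have $ge^{-g}=o(E)$ and $\theta_1^j\psi'(\theta_1^j)\sim2E$, so $\dot g<0$. Since $F$ increases, it follows that $g\le F+2\log F+O(1)$. Together with $g\ge F-C$, this gives $g\sim F$. Therefore

$$\log r=k\log(1/\theta_1)+o(F)=\frac k{2j}\log(1/q)+o(F).\tag{16}$$

As $q\le2E$, the limit in (14) satisfies $d\le2j/k$, and in particular it is finite. By (13), $\|v\|\le2d$ at arbitrarily late times, since otherwise $\liminf F/\log r\ge2d$. At these times, $E/2\le q\le2E$ by Lemma A.1. So (16) gives $d=2j/k$, that is, $\tau=j/(j+k)$.

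Finally, $m_t=\theta_1^j+g\sim F\sim\tau\log t$ by (15). ∎
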